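# A note on the Bernstein estimator of the copula density for rounded data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-based Bernstein estimator of a copula density is asymptotically normal when the marginals are continuous. We determine how finely the data must be recorded for this result to survive rounding. We work at an interior point, with locally smooth positive densities, sample size $n$, and an order $m$ between $n^{1/3}$ and $n^{1/2-\varepsilon}$. The normal limit persists for all rounding grids of mesh at most $\delta_n$ if and only if $\delta_n=o\{(mn)^{-1/3}\}$, unless a marginal density has zero slope at the point, in which case the condition is $\delta_n=o(n^{-1/2})$. For nonzero slopes and grids with random origin and scale, of mesh polynomially smaller than $m^{-1/2}$, the threshold is $m^{5/6}n^{-2/3}$. If the point is also random and the marginals satisfy a nondegeneracy condition, the limit at this threshold contains a series over a random lattice, with tail index $4/3$. Breaking ties at random restores the normal limit for all meshes $o(n^{-1/4}/\log n)$.

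*AMS subject classifications:* primary 62G07, 62G20; secondary 62H05, 11P21.

*Keywords:* Asymptotic normality; Bernstein estimator; Copula density; Random lattice; Rounding; Ties.

## 1. Introduction

Bernstein polynomials give a simple smooth estimator of a copula density. Its asymptotic normality was obtained for known marginals in [14,2], and unbounded densities are considered in [1]. Janssen, Swanepoel and Veraverbeke [7] proved the central limit theorem with estimated marginals, in order to cover real data. They assume that the marginals are continuous. Real data, however, are recorded to a finite precision and contain ties. In this note we ask how much precision the theorem of [7] needs.

We first fix the notation. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from $H(x,y)=C(F(x),G(y))$, where $F$ and $G$ are continuous and $C$ is a copula with density $c$. Let $H_n,F_n,G_n$ be the empirical distribution functions, and put $C_n(u,v)=H_n\{F_n^{-1}(u),G_n^{-1}(v)\}$. With $P_{m,k}(u)=\binom mk u^k(1-u)^{m-k}$, the Bernstein estimator of order $m$ is

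$$c_{m,n}(u,v)=\sum_{k=0}^m\sum_{\ell=0}^m C_n\Big(\frac km,\frac \ell m\Big)P'_{m,k}(u)P'_{m,\ell}(v).\tag{1}$$

Write $b_m(u,v)$ for the same sum with $C$ in place of $C_n$.

A *grid* with mesh $\delta>0$ and origin $\theta\in[0,1)$ defines the rounding map

$$r(x)=\delta\,(\lceil x/\delta+\theta\rceil-\theta).$$

We observe $(r_1(X_i),r_2(Y_i))$ for two grids $(\delta_1,\theta_1)$ and $(\delta_2,\theta_2)$, and we denote by $\tilde c_{m,n}$ the estimator (1) computed from these observations. Only the ordering of the rounded values matters, so rounding to the nearest grid point is included. The question is when

$$\Big(\frac nm\Big)^{1/2}\{\tilde c_{m,n}(u,v)-b_m(u,v)\}\xrightarrow{d}N(0,\sigma^2(u,v)),\qquad \sigma^2(u,v)=\frac{c(u,v)}{4\pi\sqrt{u(1-u)v(1-v)}}.\tag{2}$$

Without rounding, (2) is the theorem of [7].

Rounding moves each observation by at most $\delta$, which suggests that $\delta=o\{(m/n)^{1/2}\}$ should suffice. It does not. A block of ties falls entirely on one side of each quantile level $k/m$, and the resulting errors can resonate over the roughly $m^{1/2}$ values of $k$ that contribute to (1). We find three sharp thresholds for this effect. At the usual optimal order $m\asymp n^{1/3}$, under the assumptions of Theorems 1 and 2, they are as follows.

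| Grids | Marginal densities at the point | Critical mesh |
|---|---|---|
| arbitrary | at least one has zero slope | $n^{-1/2}$ |
| arbitrary | both have nonzero slope | $n^{-4/9}$ |
| random origin and scale | both have nonzero slope | $n^{-7/18}$ |

Earlier work on ties addresses different questions. Kojadinovic [10] shows by simulation that ties can seriously distort copula tests, and random tie-breaking is used in [11]. Limit theory for the multilinear empirical copula with fixed, possibly discontinuous, marginals is developed in [4]. The effect of rounding on ordinary density estimators is studied in [6]. We know of no earlier limit theory for (1) under rounding.

Our proofs reduce the question to a lattice point problem on a short arc of the marginal quantile curve. Averaging such a problem over the origin of the grid goes back to Kendall [8]. The description of resonant frequencies by a random lattice with independent phases follows Dolgopyat and Fayad [3], who treat toral translations and build on [9,12].

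Section 2 deals with arbitrary grids and Section 3 with random grids. Section 4 discusses the choice of the order and random tie-breaking. The Appendix contains the quoted results (R1)–(R5) and four lemmas.

## 2. Asymptotic normality for arbitrary grids

Fix $0<u,v<1$ and put $x_u=F^{-1}(u)$, $y_v=G^{-1}(v)$. We use the following assumptions.

**(A1)** $n^{1/3}=O(m)$ and $m=O(n^{1/2-\varepsilon})$ for some $\varepsilon>0$.

**(A2)** $c$ is Lipschitz in a neighborhood of $(u,v)$, and $c(u,v)>0$.

**(A3)** Near $x_u$ and $y_v$, the marginals have positive, twice continuously differentiable densities $f$ and $g$.

**Theorem 1.** *Assume (A1)–(A3), let $\delta_n>0$, and put*

$$\Delta_n=\begin{cases}(mn)^{-1/3}&\text{if } f'(x_u)g'(y_v)\neq0,\\ n^{-1/2}&\text{if } f'(x_u)g'(y_v)=0.\end{cases}$$

*Then (2) holds for every sequence of pairs of grids with meshes at most $\delta_n$ if and only if $\delta_n=o(\Delta_n)$.*

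**Remark 1.** Assumption (A1) covers the orders $n^a$, $1/3<a<1/2$, recommended in [7], and also the optimal order $n^{1/3}$ derived there. The second case of the theorem occurs at every point if a marginal is uniform, and at the median of a normal marginal.

We need some further notation. The relation $a\ll b$ means $|a|=O(b)$, and $a\asymp b$ means $a\ll b\ll a$. Constants may depend on $(u,v)$ and $H$, but not on the grids. A quantity is *negligible* if it is $O(n^{-s})$ for every $s$. Put $e(t)=e^{2\pi it}$, $L=\log n$, $Q=F^{-1}$ and

$$W=\sqrt{mu(1-u)},\qquad z_k=\frac{k-mu}W,\qquad I=\{k:|z_k|\le L\},\qquad w(z)=\frac{z e^{-z^2/2}}{\sqrt{2\pi}}.$$

Let $p_k=P'_{m,k}(u)$, and let $\hat q_k=F_n^{-1}(k/m)$ be the quantiles of the unrounded sample. Bars denote the corresponding objects for the second coordinate. When only the first coordinate is involved, we drop the index from $\delta_1,\theta_1,r_1$.

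The sawtooth function $\psi(t)=\lceil t\rceil-t-\frac12$ has the Fourier series $\sum_{j\ge1}\sin(2\pi jt)/(\pi j)$. Define

$$S=\sum_{k\in I}w(z_k)\,\psi(\hat q_k/\delta+\theta),\qquad \rho_1=\frac{f(x_u)}{u(1-u)}\,\delta S,\tag{3}$$

and define $\rho_2$ in the same way for the second coordinate. Trivially $S\ll m^{1/2}$.

Finally, let $(U_i,V_i)=(F(X_i),G(Y_i))$, with empirical distribution function $\mathbb H_n$. Let $c^\circ$ be the sum (1) with $\mathbb H_n$ in place of $C_n$, and put $Z_n=(n/m)^{1/2}\{c^\circ-b_m(u,v)\}$.

**Proposition.** *Assume (A1)–(A3) and*

$$\delta_n=O(m^{-1/2}n^{-\varepsilon})\quad\text{for some }\varepsilon>0.\tag{4}$$

*Then $Z_n\xrightarrow{d}N(0,\sigma^2(u,v))$, $EZ_n^2=O(1)$, and $c_{m,n}(u,v)=c^\circ+o_P\{(m/n)^{1/2}\}$. Uniformly over all grids with meshes at most $\delta_n$,*

$$\tilde c_{m,n}(u,v)=c^\circ+c(u,v)(\rho_1+\rho_2+\rho_1\rho_2)+O_P(\delta_n)+o_P\{(m/n)^{1/2}\}.\tag{5}$$

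**Proof.** Telescoping gives

$$c^\circ=\frac1n\sum_{i=1}^nK_u(U_i)K_v(V_i),\qquad K_u(s)=\sum_{k\ge ms}p_k=mP_{m-1,\lceil ms\rceil-1}(u).$$

The summands are $O(m)$ and have mean $b_m(u,v)=O(1)$. They are negligible outside any fixed neighborhood of $(u,v)$. Since $\sum_kP_{m,k}^2(u)\sim\{4\pi mu(1-u)\}^{-1/2}$ by [7, Lemma 2], their variance is asymptotic to $m\sigma^2(u,v)$. As $m/n\to0$, Lindeberg's theorem gives the assertions on $Z_n$.

We now work on the event $\mathcal A_n$ of Lemma 2. The quantile of the rounded sample at level $k/m$ is $r_1(\hat q_k)$. For $k\in I$ and $\ell\in\bar I$, the rounded empirical copula at $(k/m,\ell/m)$ is therefore $\mathbb H_n(s_k,t_\ell)$, where $s_k=F(r_1(\hat q_k))$ and $t_\ell$ is its analogue for $G$. By Lemma 2,

$$|s_k-k/m|+|t_\ell-\ell/m|\ll\beta_n:=\delta_n+Ln^{-1/2}.$$

Note that $m^{1/2}\beta_n$ tends to zero at a polynomial rate. For a bounded function $\nu$, put

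$$\mathcal D\nu=\sum_{k\in I}\sum_{\ell\in\bar I}\{\nu(s_k,t_\ell)-\nu(k/m,\ell/m)\}\,p_k\bar p_\ell .$$

By Lemma 1, $\tilde c_{m,n}(u,v)-c^\circ$ equals $\mathcal D\mathbb H_n$ up to a negligible term. Write

$$\mathbb H_n=\nu_1+\nu_2+\nu_3,\qquad \nu_1=\mathbb H_n-C,\quad \nu_2=C-\nu_3,\quad \nu_3(s,t)=c(u,v)st .$$

The sums $\sum_Ip_k$ and $\sum_{\bar I}\bar p_\ell$ are negligible. Inside the braces in $\mathcal D\nu$ we may thus subtract

$$\nu(s_k,v)-\nu(k/m,v)+\nu(u,t_\ell)-\nu(u,\ell/m).$$

What remains is a signed sum of the $\nu$-masses of two rectangles. Both lie within distance $O(h_{k\ell})$ of $(u,v)$ and have area $O(\beta_nh_{k\ell})$, where $h_{k\ell}=m^{-1/2}(1+|z_k|+|\bar z_\ell|)$.

For $a\ge L/n$, the supremum of the absolute $\nu_1$-mass over rectangles near $(u,v)$ of area at most $a$ is $O_P\{(aL/n)^{1/2}\}$. This follows from Bernstein's inequality for the $O(n^4)$ rectangles with corners in $n^{-1}\mathbb Z^2$, and monotonicity. Hence

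$$\mathcal D\nu_1=O_P\{m(\beta_nL^2m^{-1/2}/n)^{1/2}\}=o_P\{(m/n)^{1/2}\}.$$

The density of $\nu_2$ on the two rectangles is $O(h_{k\ell})$. By Lemma 1,

$$\mathcal D\nu_2\ll\beta_n\sum_{k,\ell} h_{k\ell}^2|p_k\bar p_\ell|\ll\beta_n .$$

Up to a negligible term, $\mathcal D\nu_3=c(u,v)\{\sum_Is_kp_k\sum_{\bar I}t_\ell\bar p_\ell-1\}$. Taylor's formula gives

$$s_k=F(\hat q_k)+\delta f(x_u)\{\tfrac12+\psi(\hat q_k/\delta+\theta)\}+O\{\delta m^{-1/2}(1+|z_k|)\}.$$

Lemmas 1 and 2 now yield

$$\sum_{k\in I}s_kp_k=1+\rho_1+O(\delta)+O(Lm^{1/4}n^{-1/2}).$$

The same holds for the second coordinate. Since $\rho_1,\rho_2\ll m^{1/2}\delta_n\to0$, we obtain (5). Taking $r_1$ and $r_2$ to be the identity gives the assertion on $c_{m,n}$. ∎

**Proof of Theorem 1.** Meshes of order at most $(mn)^{-1/3}$ satisfy (4) and are $o\{(m/n)^{1/2}\}$. Only such meshes occur below. Put

$$\alpha=\frac{Q'(u)}{m\delta},\qquad\kappa=\frac{Q''(u)}{m^2\delta},\qquad\text{where } Q''(u)=-\frac{f'(x_u)}{f(x_u)^3}.\tag{6}$$

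Let $a$ be $w$ or its positive or negative part, and set $\hat E_j(a)=\sum_Ia(z_k)e(j\hat q_k/\delta)$. On $\mathcal A_n$, Lemma 2 gives

$$|\hat E_j(a)|=\Big|\sum_{k\in I}a(z_k)\,e\{jQ(k/m)/\delta\}\Big|+O(jLm^{1/4}n^{-1/2}/\delta).\tag{7}$$

*Sufficiency.* By (5) and symmetry, it is enough to show that $(n/m)^{1/2}\delta S\to0$ on $\mathcal A_n$. If $\delta=o(n^{-1/2})$, this follows from $S\ll m^{1/2}$.

Suppose that $f'(x_u)\ne0$ and $\delta\ll(mn)^{-1/3}$. By (R2), the sum in (7) is $O\{L(mj|\kappa|)^{1/2}+(j|\kappa|)^{-1/2}\}$. Apply (R1) separately to the terms of $S$ with positive and with negative weights. For every $N\ge1$ we get

$$\sup_\theta|S|\ll \frac{m^{1/2}}N+L(mN|\kappa|)^{1/2}+|\kappa|^{-1/2}+\frac{NLm^{1/4}}{n^{1/2}\delta}.$$

After multiplication by $(n/m)^{1/2}\delta$, the four terms are of order

$$n^{1/2}\delta/N,\qquad L(Nn\delta/m^2)^{1/2},\qquad (mn\delta^3)^{1/2},\qquad NLm^{-1/4}.$$

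Since $n\ll m^3$, we have $n^{1/2}\delta\ll m^{1/6}$ and $n\delta/m^2\ll m^{-1/3}$. The choice $N=\lfloor m^{1/5}\rfloor$ gives

$$(n/m)^{1/2}\delta\,\sup_\theta|S|\ll(mn\delta^3)^{1/2}+o(1)\quad\text{on }\mathcal A_n.\tag{8}$$

This proves sufficiency.

*Necessity.* Suppose that $\delta_n\ge2\mu\Delta_n$ along a subsequence, for some $\mu>0$. If $f'(x_u)g'(y_v)=0$, assume by symmetry that $f'(x_u)=0$. Take $\delta_2=1/n$, so that $\rho_2=o\{(m/n)^{1/2}\}$. We claim that, along a further subsequence, there are meshes $\delta\sim\mu\Delta_n$ such that

$$(n/m)^{1/2}\delta\,\sup_\theta|S|\ll1\quad\text{and}\quad(n/m)^{1/2}\delta\,|\hat E_1(w)|\gg1\quad\text{on }\mathcal A_n.\tag{9}$$

The first bound follows from (8) or from $S\ll m^{1/2}$. For the second, note that $\alpha\to\infty$ by (A1), and write

$$\{Q(k/m)-Q(u)\}/\delta=\alpha(k-mu)+\tfrac12\kappa(k-mu)^2+\phi_k.$$

Let $f'(x_u)\ne0$. Then $|\kappa|W\asymp m^{-3/2}/\delta\ll m^{-1/6}$ and $|\kappa|W^2\to\infty$. The number $\alpha+\kappa W$ is proportional to $1/\delta$ and tends to infinity, so some $\delta\sim\mu\Delta_n$ makes it an integer. Lemma 3 then gives $|E_1|\sim w(1)|\kappa|^{-1/2}$ for the quadratic sum $E_1$ defined there.

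The maximum and the total variation of $\phi_k$ on $I$ are $O(L^3m^{-3/2}/\delta)=o(1)$. By (R2) with weights $w(z_k)\{e(\phi_k)-1\}$, including $\phi_k$ changes the quadratic sum by $o(|\kappa|^{-1/2})$. Since $|\kappa|^{-1/2}\asymp(m/n)^{1/2}/\delta$, the claim follows from (7).

Let $f'(x_u)=0$. Then $\kappa=0$ and $m^{-3/2}/\delta=O(1)$. Along a subsequence, $\phi_k=\{\gamma+o(1)\}z_k^3$ uniformly on $I$, with a constant $\gamma$ that is the same for all $\delta\sim\mu n^{-1/2}$. By uniqueness of Fourier transforms, there is a real $y$ with

$$\int w(z)\,e(yz+\gamma z^3)\,dz\ne0.$$

Choose $\delta\sim\mu n^{-1/2}$ so that $\alpha-y/W$ is an integer. By (7) and convergence of Riemann sums, $|\hat E_1(w)|/W$ tends to the modulus of this integral. This proves (9).

Suppose now that (2) held for every sequence of origins. It would then hold uniformly in $\theta$, and hence for $\theta$ uniform on $[0,1)$ and independent of the sample. By (5), the statistic in (2) equals $Z_n+T_n+o_P(1)$, where

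$$T_n=(n/m)^{1/2}c(u,v)\rho_1\mathbf 1_{\mathcal A_n}.$$

Given the sample, $T_n$ has mean zero, so $EZ_nT_n=0$. By (9), $T_n$ is uniformly bounded. By (9) and Bessel's inequality in $\theta$, $\liminf ET_n^2>0$. Any subsequential limit $(Z_\infty,T_\infty)$ therefore satisfies

$$E(Z_\infty+T_\infty)^2=\sigma^2(u,v)+ET_\infty^2>\sigma^2(u,v).$$

This contradicts (2). ∎

## 3. Asymptotic distribution for random grids

The grids constructed above are tuned to the distribution, which units of measurement usually are not. To describe a typical grid, let $\delta_i=\delta_n/\lambda_i$, where $\lambda_1,\lambda_2$ are uniform on $[1,2]$, and let $\theta_1,\theta_2$ be uniform on $[0,1)$. These four variables and the sample are independent, and probabilities refer to their joint distribution.

**Theorem 2.** *Assume (A1)–(A3), (4) and $f'(x_u)g'(y_v)\neq0$, and let the grids be random as above.*

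*(i) The convergence (2) holds if and only if $\delta_n=o(m^{5/6}n^{-2/3})$.*

*(ii) If $m^{3/2}\delta_n\to\infty$, then*

$$\tilde c_{m,n}(u,v)-b_m(u,v)=(m/n)^{1/2}\{Z_n+o_P(1)\}+\delta_n^{3/4}m^{-1/8}\{M_n+o_P(1)\},\tag{10}$$

*where $M_n$ depends on the grids but not on the sample. The sequence $M_n$ is tight, and no subsequence tends to zero in probability.*

To describe the limit of $M_n$, let $\Lambda$ be a random planar lattice of covolume one, distributed according to the Haar probability on $\mathrm{SL}_2(\mathbb R)/\mathrm{SL}_2(\mathbb Z)$. A nonzero lattice point is *primitive* if it is not an integer multiple of a shorter one. Attach independent uniform variables $\gamma_p$ on $[0,1)$ to the primitive points $p=(x,y)$ with $x>0$. Summing over these points, put

$$\Xi=\sum_{p}x^{-3/2}w(y/x)\,\Omega(\gamma_p),\qquad\Omega(\gamma)=\frac1\pi\sum_{h=1}^\infty h^{-3/2}\sin\Big(2\pi h\gamma+\frac\pi4\Big).\tag{11}$$

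Lemma 4 shows that $\Xi$ is well defined and that, as $t\to\infty$,

$$P(|\Xi|>t)\sim\frac3{\pi^2}\Big(\int_{\mathbb R}|w|^{4/3}\Big)\Big(\int_0^1|\Omega|^{4/3}\Big)\,t^{-4/3}.\tag{12}$$

**Theorem 3.** *Assume (A1), (4) and $m^{3/2}\delta_n\to\infty$. Let $(u,v)$ be uniform on a rectangle in $(0,1)^2$, independently of the sample and of the random grids. Suppose that, at almost every point of the rectangle, (A2) and (A3) hold and the first two derivatives of $1/f$ at $x_u$ and of $1/g$ at $y_v$ are nonzero. Then (10) holds, and*

$$(Z_n,M_n)\xrightarrow{d}\big(\sigma(u,v)Z,\;a_1\lambda_1^{-3/4}\Xi_1+a_2\lambda_2^{-3/4}\Xi_2\big),$$

*where*

$$a_1=c(u,v)\frac{|f(x_u)f'(x_u)|^{1/4}}{\{u(1-u)\}^{5/8}},\qquad a_2=c(u,v)\frac{|g(y_v)g'(y_v)|^{1/4}}{\{v(1-v)\}^{5/8}}.$$

*Here $Z$ is standard normal, $\Xi_1$ and $\Xi_2$ are copies of $\Xi$, and $u,v,\lambda_1,\lambda_2,Z,\Xi_1,\Xi_2$ are independent.*

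**Remark 2.** If $\delta_n\sim\mu\, m^{5/6}n^{-2/3}$ with $\mu>0$ in Theorem 3, the statistic in (2) converges to

$$\sigma(u,v)Z+a_1(\mu/\lambda_1)^{3/4}\Xi_1+a_2(\mu/\lambda_2)^{3/4}\Xi_2,$$

which has infinite variance. The law of $\Xi$ depends on neither the copula nor the marginals. The conditions on the marginals hold, for example, for normal, logistic and exponential distributions. Averaging over the grids is needed in our proof, and we claim no limit law for a single deterministic sequence of grids.

**Proof of Theorem 2.** We begin with (ii), and write $\lambda=\lambda_1$. Put

$$A=\frac1{m\delta_n},\qquad J=m^{3/4}\delta_n^{1/2},\qquad R=AJ=\frac{m^{1/2}}J.$$

Then $J\to\infty$, and $R\gg n^{\varepsilon/2}$ by (4). In (6) we have $\alpha=\lambda AQ'(u)$ and $\kappa=\lambda AQ''(u)/m$.

*Step 1: removing the sample.* Let $q_k$ be the quadratic Taylor polynomial of $Q$ at $u$, evaluated at $k/m$. Put

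$$S^0=\sum_{k\in\mathbb Z}w(z_k)\,\psi(q_k/\delta+\theta).$$

The terms with $k\notin I$ have a negligible sum. On $\mathcal A_n$ and for $k\in I$,

$$|\hat q_k-q_k|/\delta_n\ll(Ln^{-1/2}+L^3m^{-3/2})/\delta_n\ll\eta:=L^3n^{-1/2}/\delta_n.$$

For each $t\in[0,1]$, the numbers $q_k+t(\hat q_k-q_k)$, $k\in I$, increase with gaps $\gg1/m$. We apply (R3) in two ways: to the exponential sums at $t=0$ and $t=1$, and to their derivative in $t$. This gives

$$\int_1^2\Big|\sum_{k\in I}w(z_k)\{e(j\hat q_k/\delta)-e(jq_k/\delta)\}\Big|^2d\lambda\ll\min(1,j^2\eta^2)\,W\Big(1+\frac1{jA}\Big).$$

Let $D=(m/n)^{1/2}/\delta_n$. By Parseval's identity in $\theta$, the mean square of $S-S^0$ over the grid is at most a constant times

$$W\eta+W\eta^2L/A+1\ll L^3D+L^7D^2/R^2+1=o(D^2+R).$$

The last step uses $D\le R^{-1/2}(D^2+R)$. Consequently,

$$\delta S=\delta S^0+o_P\{(m/n)^{1/2}+\delta_n^{3/4}m^{-1/8}\}.\tag{13}$$

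Define $\Xi_{1,n}=S^0/(|\kappa|^{1/4}W^{3/4})$, where the denominator is of order $R^{1/2}$. Define $\Xi_{2,n}$ likewise for the second coordinate. With $a_1,a_2$ as in Theorem 3, set

$$M_n=a_1\lambda_1^{-3/4}\Xi_{1,n}+a_2\lambda_2^{-3/4}\Xi_{2,n}.$$

Once the $\Xi_{i,n}$ are shown to be tight, (10) follows from (3), (5), (6) and (13). Indeed, $\rho_2\to0$ and $\delta_n=o(\delta_n^{3/4}m^{-1/8})$.

*Step 2: high and low frequencies.* The variable $\vartheta=\theta+Q(u)/\delta\pmod 1$ is uniform and independent of $\lambda$. With $E_j$ as in Lemma 3,

$$S^0=\sum_{j\ge1}\frac1{\pi j}\operatorname{Im}\{e(j\vartheta)E_j\}\quad\text{in }L^2(d\vartheta).\tag{14}$$

If $jA\ge1$, then (R3) gives $E|E_j|^2\ll W$. For fixed $s>0$ and large $n$ it follows that

$$E\sum_{j>sJ}|E_j|^2/j^2\ll R/s.\tag{15}$$

We next show that $E|E_j|\ll(jA)^{1/2}$ for every $j$. The parameter $\tau$ of Lemma 3 satisfies $|\tau|\asymp jA$. If $jAQ'(u)\ge1/4$, then $j\alpha$ modulo one has a uniformly bounded density, and (20) gives

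$$E|E_j|\ll W(jA)^{-1/2}\cdot jA/W=(jA)^{1/2}.$$

Otherwise $0<j\alpha<1/2$ and $\tau=O(1)$. Then $W|l-j\alpha|\ge W\alpha\max(1,|l|)$ for every integer $l$. Since $W\alpha\asymp R^2$, (20) shows that $E_j$ is negligible, and the bound holds again. Hence

$$E\sum_{j\le sJ}|E_j|/j\ll(sR)^{1/2}.\tag{16}$$

The constants in (15) and (16) do not depend on $s$. Taking $s=1$ shows that $\Xi_{1,n}$ and $E(\Xi_{1,n}^2\mid\lambda)$ are tight. This proves (10), as well as the tightness of $M_n$ and of $E(M_n^2\mid\lambda_1,\lambda_2)$.

*Step 3: the lower bound.* Consider the lattice

$$\Lambda_n=\{(j/J,\;J(l-j\alpha)):j,l\in\mathbb Z\}.$$

When $\lambda$ runs over a fixed subinterval of $[1,2]$, $\alpha$ runs over an interval of length $\gg R/J\gg J^{-1+\varepsilon}$. By (R4),

$$(\lambda,\Lambda_n)\xrightarrow{d}(\lambda,\Lambda),\quad\text{with $\Lambda$ independent of }\lambda.\tag{17}$$

The lattices that meet the square $(1,2)^2$ form an open set of positive Haar measure. So, with probability bounded away from zero, $\Lambda_n$ has a point in this square.

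For the corresponding pair $(j,l)$ we have $j\asymp J$, and in (21) we have $|\zeta_l|\asymp1$ and $|\tau|\asymp R$. For this $j$, consecutive values of $\zeta_l$ differ by an amount of order $J$, so one term dominates (21). Thus $|E_j|/j\gg R^{1/2}$.

The $L^1$ norm of a function bounds its Fourier coefficients, so $E(|\Xi_{1,n}|\mid\lambda)\gg1$ on this event. Given $(\lambda_1,\lambda_2)$, the two terms of $M_n$ are independent and centered. Hence also $E(|M_n|\mid\lambda_1,\lambda_2)\gg1$ on this event. The conditional second moments are tight, so the Paley–Zygmund inequality gives $\liminf P(|M_n|>t)>0$ for some $t>0$. This completes (ii).

*Step 4: the threshold.* Put $\mu_n=\delta_n/(m^{5/6}n^{-2/3})$. We argue along subsequences. If $m^{3/2}\delta_n$ is bounded, then $\mu_n\to0$ and $\delta_n=o\{(mn)^{-1/3}\}$, so (2) follows from (5) and (8).

If $m^{3/2}\delta_n\to\infty$, the statistic in (2) equals

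$$Z_n+o_P(1)+\mu_n^{3/4}\{M_n+o_P(1)\}.$$

For $\mu_n\to0$ this gives (2). For $\mu_n\to\infty$ the statistic is not tight. If $\mu_n$ has a positive finite limit, every subsequential limit law is the convolution of $N(0,\sigma^2(u,v))$ with a law other than the point mass at zero. Comparing characteristic functions shows that (2) fails. ∎

**Proof of Theorem 3.** The expansion (10) holds for almost every fixed $(u,v)$, and hence for random $(u,v)$ by dominated convergence. Given $(u,v)$, the variable $Z_n$ is independent of the grids and asymptotically normal. The triples $(u,\lambda_1,\theta_1)$ and $(v,\lambda_2,\theta_2)$ are independent. It therefore suffices to prove that $(u,\lambda,\Xi_{1,n})$ converges in distribution to $(u,\lambda,\Xi)$, with $\Xi$ independent of $(u,\lambda)$.

*Step 1: reduction to a finite sum.* Let $\pm$ denote the sign of $Q''(u)$, and put

$$\varrho=J(|\kappa|W)^{1/2}=\{\lambda|Q''(u)|\}^{1/2}\{u(1-u)\}^{1/4}.$$

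For $p=(x,y)=(j/J,J(l-j\alpha))\in\Lambda_n$ with $x\neq0$, define

$$\gamma_n(p)=\pm(j\vartheta-lmu)-\frac{R}{2\lambda|Q''(u)|}\,\frac{y^2}x\pmod 1.\tag{18}$$

Put $\gamma_n(p)=0$ if $x=0$. Then $\gamma_n(hp)=h\gamma_n(p)$ for all integers $h$.

For $N\ge2$, let $\chi_N$ be continuous with values in $[0,1]$, equal to one on $[1/N,N]$ and to zero outside $[1/(2N),2N]$. Define

$$\Gamma_N(x,y)=\pi^{-1}\chi_N(x)\,\chi_N(1+|y|/x)\,x^{-3/2}w(y/x)\quad(x>0),$$

and $\Gamma_N=0$ for $x\le0$. This function is continuous with compact support. Put

$$\Xi_{1,n}^N=\sum_{p=(x,y)\in\Lambda_n}\Gamma_N(\varrho x,y/\varrho)\sin\{2\pi\gamma_n(p)+\pi/4\}.$$

This sum is obtained by substituting the main term of (21) in (14), dividing by $|\kappa|^{1/4}W^{3/4}$, and inserting the two cutoffs. Here $\zeta_l=\pm y/(\varrho^2x)$.

Fix $u$. By (15) and (16), the cutoff in $x$ costs $O(N^{-1/2})$ in $L^1$. In the remaining range of $j$ we have $|\tau|\to\infty$ and, as in the proof of (16),

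$$E\sum_l(j|\kappa|)^{-1/2}e^{-\zeta_l^2/8}\ll(jA)^{1/2}.$$

The error term in (21) therefore costs $o(1)$. Since $|w(\zeta)|\ll e^{-\zeta^2/4}$, the second cutoff costs $O(N^{1/2}e^{-(N-1)^2/8})$. Integrating over $u$ with dominated convergence, we obtain

$$\lim_{N\to\infty}\limsup_{n\to\infty}E\min(1,|\Xi_{1,n}-\Xi_{1,n}^N|)=0.\tag{19}$$

*Step 2: independence of the phases.* Assign to each lattice a basis matrix in $\mathrm{SL}_2(\mathbb R)$, measurably and continuously outside a Haar null set. A fundamental domain with null boundary provides such a rule. Let $B_n$ and $B$ be the bases of $\Lambda_n$ and $\Lambda$. By (17), $(u,\lambda,B_n)\xrightarrow{d}(u,\lambda,B)$, with $B$ independent of $(u,\lambda)$.

Let $\mathbf k_1,\dots,\mathbf k_s$ be pairwise nonproportional primitive vectors in $\mathbb Z^2$. We claim that the phases $\gamma_n(B_n\mathbf k_i)$ are asymptotically uniform and independent, of each other and of $(u,\lambda,B_n)$. By Weyl's criterion, we must show that

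$$E\Big[\Phi_1(u,\lambda)\,\Phi_2(B_n)\,e\Big\{\sum_ih_i\gamma_n(B_n\mathbf k_i)\Big\}\Big]\to0$$

whenever the integers $h_i$ are not all zero, $\Phi_1$ is bounded and continuous, and $\Phi_2$ is continuous with compact support.

Nonzero points of $\Lambda_n$ with $j=0$ have length at least $J$. So for fixed $\mathbf k\ne0$, large $n$ and $B_n$ in the support of $\Phi_2$, the point $B_n\mathbf k$ has $j\neq0$. If $\sum h_i\mathbf k_i\neq0$, the coefficient of $\vartheta$ in the exponent is thus a nonzero integer, and the expectation vanishes.

If $\sum h_i\mathbf k_i=0$, the linear terms in (18) cancel. Put $\alpha_0=\lambda Q'(u)$ and $\beta(u)=Q''(u)/Q'(u)=(1/f)'(x_u)$. The exponent becomes

$$-\frac{R\,\Psi(B_n)}{2\alpha_0|\beta(u)|},\qquad\text{where }\Psi(B)=\sum_ih_i\frac{y_i^2}{x_i},\quad(x_i,y_i)=B\mathbf k_i.$$

Choose $i$ with $h_i\neq0$. At a matrix where $x_i=0$, we have $y_i\ne0$ and $x_{i'}\ne0$ for all $i'\ne i$. The polynomial $\Psi\prod_{i'} x_{i'}$ is therefore not identically zero on the connected group $\mathrm{SL}_2(\mathbb R)$, and its zero set is Haar null. It follows that $R|\Psi(B_n)|\to\infty$ in probability.

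The lattice $\Lambda_n$ depends on $(u,\lambda)$ only through $\alpha_0$. Given $\alpha_0$, the variable $u$ has a density. So does $1/|\beta(u)|$, because $\beta$ and $\beta'$ are nonzero almost everywhere. By the Riemann–Lebesgue lemma, almost surely

$$\sup_{|t|>T}\Big|E\Big[\Phi_1(u,\lambda)\,e\Big\{\frac t{\alpha_0|\beta(u)|}\Big\}\,\Big|\,\alpha_0\Big]\Big|\to0\quad\text{as }T\to\infty.$$

Conditioning on $\alpha_0$ and using dominated convergence proves the claim.

*Step 3: conclusion.* Choose one vector from each pair $\pm\mathbf k$ of primitive vectors in $\mathbb Z^2$. The sum $\Xi_{1,n}^N$ is a continuous function of $\varrho$, $B_n$ and the corresponding phases, and locally it involves only finitely many of them. Haar measure is invariant under $(x,y)\mapsto(\varrho x,y/\varrho)$. Step 2 therefore gives $(u,\lambda,\Xi_{1,n}^N)\xrightarrow{d}(u,\lambda,\Xi^N)$, where

$$\Xi^N=\sum_{p\in\Lambda}\Gamma_N(p)\sin(2\pi\gamma_p+\pi/4),\qquad \gamma_{hp}=h\gamma_p,$$

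is independent of $(u,\lambda)$.

Given $\Lambda$, the sines belonging to distinct points with $x>0$ are orthogonal. By Lemma 4 and dominated convergence, $\Xi^N\to\Xi$ in conditional mean square. Together with (19), this proves the theorem. ∎

**Remark 3.** In practice $C_n$ is often the empirical distribution function of the ranks divided by $n$, with maximal or average ranks for ties. Theorems 1–3 hold for both conventions.

To see this, put $t=1$ and $\check F_n=F_n$ for maximal ranks. For average ranks put $t=1/2$ and

$$\check F_n(x)=\{F_n(x-\delta/2)+F_n(x+\delta/2)+1/n\}/2.$$

Let $\check q_k=\inf\{x:\check F_n(x)>k/m\}$, which does not depend on $\theta$. The rank of $r(X_i)$ is at most $nk/m$ exactly when $X_i\le r(\check q_k-t\delta)$.

On an interval of length $O(Lm^{-1/2})$ around $x_u$, the oscillation of $F_n-F$ is $o_P(Lm^{-1/4}n^{-1/2})$. Hence, with probability tending to one,

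$$\max_{k\in I}|\check q_k-\hat q_k|\ll\delta^2+Lm^{-1/4}n^{-1/2}.$$

The proof of the Proposition then gives (5) with $\check q_k$ and $\theta-t$ in (3). In the proof of Theorem 1 we have $\delta^2\ll m^{-1/4}n^{-1/2}$, so (7) and the rest of that proof are unchanged. For random grids, use $\int_0^1|\psi(a+\theta)-\psi(b+\theta)|\,d\theta\le2|a-b|$. Replacing $\check q_k$ by $\hat q_k$ thus changes $\delta S$ by $O_P(m^{1/2}\delta_n^2+Lm^{1/4}n^{-1/2})$, which is absorbed by the remainder in (5).

## 4. Optimal order and random tie-breaking

Suppose that $b_m(u,v)-c(u,v)=O(1/m)$, as under the smoothness conditions of [7, Section 3]. Consider random grids as in Theorem 2, with $\delta_n=n^{-b}$ and $1/4<b<7/18$, and let $m\asymp n^a$ with $1/3\le a<1/2$. By (10), the exact order in probability of $\tilde c_{m,n}(u,v)-c(u,v)$ is

$$n^{(a-1)/2}+n^{-3b/4-a/8}.$$

Within this range of orders, the best choice and the resulting error are

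$$m\asymp n^{(4-6b)/5},\qquad n^{-(1+6b)/10}.$$

Coarser data thus call for a larger order, that is, for less smoothing. For $\delta_n=n^{-1/3}$ the best order in the range is $n^{2/5}$. It gives an error of order $n^{-3/10}$, compared with $n^{-1/3}$ for unrounded data.

This loss can be avoided. Let $c^*_{m,n}$ be the estimator (1) computed after breaking the ties uniformly at random, independently in the two coordinates.

**Theorem 4.** *Assume (A1)–(A3). For every sequence of pairs of grids with meshes at most $\delta_n=o(n^{-1/4}/\log n)$,*

$$c^*_{m,n}(u,v)-c_{m,n}(u,v)=o_P\{(m/n)^{1/2}\}.$$

*In particular, (2) holds for $c^*_{m,n}$.*

**Proof.** Given the sample, draw $U_i^*$ uniformly between $F(r_1(X_i)-\delta_1)$ and $F(r_1(X_i))$, and draw $V_i^*$ in the same way, all independently. Their ranks realize the random tie-breaking.

The pairs $(U_i^*,V_i^*)$ form a sample from a copula whose density $c^*$ is the average of $c$ over each transformed rounding cell. Near $(u,v)$ we have $|c^*-c|\ll\delta_n\ll m^{-1/2}$. The comparison of $c_{m,n}$ with $c^\circ$ in the Proposition uses only the bound

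$$|c(s,t)-c(u,v)|\ll|s-u|+|t-v|+m^{-1/2},$$

which remains true with $c^*(s,t)$ in place of $c(s,t)$. With $K(s,t)=K_u(s)K_v(t)$, we therefore have

$$c^*_{m,n}(u,v)-c_{m,n}(u,v)=\frac1n\sum_{i=1}^n\{K(U_i^*,V_i^*)-K(U_i,V_i)\}+o_P\{(m/n)^{1/2}\}.$$

The kernel $K$ is negligible outside a union of cells near $(u,v)$ with total area $O(L^2/m)$. We have $K_u\ll m^{1/2}$, and the jumps of $K_u$ are the numbers $-p_k=O(1)$. On each of these cells, the oscillation of $K$ is thus $O\{m^{1/2}(m\delta_n+1)\}$.

It follows that each summand has second moment $O\{L^2(m\delta_n+1)^2\}=o(m)$. Since $c^*-c$ integrates to zero over every cell, each summand has mean

$$O\{L^2(m^{1/2}\delta_n^2+m^{-1/2}\delta_n)\}=o\{(m/n)^{1/2}\},$$

up to a negligible term. Chebyshev's inequality completes the proof. ∎

## Appendix

We use the following published results.

**(R1)** [17] For every $N\ge1$ there are real trigonometric polynomials $\psi^-\le\psi\le\psi^+$ of degree at most $N$, with constant terms $O(1/N)$ and $j$th Fourier coefficients $O(1/|j|)$. The constants are absolute.

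**(R2)** (Van der Corput; [5, Theorem 2.2] and partial summation.) Let $\phi$ be real and twice continuously differentiable, with $|\phi''|\asymp\mu$ on an interval of length $T\ge1$. Then, summing over the integers in the interval,

$$\sum_k a_ke(\phi(k))\ll\Big(\max_k|a_k|+\sum_k|a_{k+1}-a_k|\Big)(T\mu^{1/2}+\mu^{-1/2}).$$

**(R3)** [13] If the real numbers $t_k$ are at distance at least $\Delta$ from each other, then

$$\int_1^2\Big|\sum_ka_ke(\lambda t_k)\Big|^2d\lambda\ll(1+\Delta^{-1})\sum_k|a_k|^2.$$

**(R4)** [16, Theorem 1] Let $J\to\infty$, and let $\alpha$ be uniform on an interval, depending on $J$, of length at least $J^{-1+\varepsilon}$ for a fixed $\varepsilon>0$. Then the lattice $\{(j/J,J(l-j\alpha)):j,l\in\mathbb Z\}$ converges in distribution to $\Lambda$. This is the equidistribution of segments of the closed horocycle of length $J^2$ in the unit tangent bundle of the modular surface.

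**(R5)** [15] For measurable $\Phi\ge0$, the expected sum of $\Phi$ over the primitive points of $\Lambda$ is $(6/\pi^2)\int_{\mathbb R^2}\Phi$.

**Lemma 1.** *Under (A1) we have $\sum_kp_k=0$, $\sum_k(k/m)p_k=1$ and $\max_k|p_k|=O(1)$, and $\sum_{k\notin I}|p_k|$ is negligible. Moreover, for fixed $s\ge0$,*

$$\sum_{k\in I}(1+|z_k|)^s|p_k|\ll m^{1/2},\qquad\sum_{k\in I}\Big|p_k-\frac{w(z_k)}{u(1-u)}\Big|\ll1.$$

**Proof.** The two identities follow by differentiating $\sum P_{m,k}(u)=1$ and $\sum(k/m)P_{m,k}(u)=u$. Next, $p_k=z_kWP_{m,k}(u)/\{u(1-u)\}$, as in [7, Lemma 1]. Hoeffding's inequality handles $k\notin I$. For $k\in I$, Stirling's formula gives

$$WP_{m,k}(u)=(2\pi)^{-1/2}e^{-z_k^2/2}\,[1+O\{(1+|z_k|^3)/W\}],$$

and the remaining bounds follow. ∎

**Lemma 2.** *Assume (A1) and (A3). There are events $\mathcal A_n$, depending only on the unrounded sample, with $P(\mathcal A_n)\to1$, on which the following holds. For both $d_k=F(\hat q_k)-k/m$ and $d_k=\hat q_k-Q(k/m)$, uniformly in $k,k'\in I$,*

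$$|d_k|\ll Ln^{-1/2},\qquad|d_k-d_{k'}|\ll Lm^{-1/4}n^{-1/2},\qquad\hat q_{k+1}-\hat q_k\gg1/m.$$

*The corresponding bounds hold for the second coordinate.*

**Proof.** The variables $F(\hat q_k)$ are uniform order statistics. They are jointly distributed as $\Sigma_{\lceil nk/m\rceil}/\Sigma_{n+1}$, where $\Sigma_i$ are the partial sums of independent standard exponential variables.

For $k\in I$ the indices lie in a range of length $O(nLm^{-1/2})$. Kolmogorov's maximal inequality and $\Sigma_{n+1}=n+O_P(n^{1/2})$ give the first two bounds for $F(\hat q_k)-k/m$. By Chebyshev's inequality, the probability that some gap $F(\hat q_{k+1})-F(\hat q_k)$ is below $1/(2m)$ is $O(m^2/n)\to0$.

The bounds transfer to $\hat q_k$ because $Q'(u)>0$ and

$$\hat q_k-Q(k/m)=Q'(u)\{F(\hat q_k)-k/m\}+O(L^2m^{-1/2}n^{-1/2}).\qquad∎$$

**Lemma 3.** *For real $\alpha$, $\kappa\neq0$ and $j\ge1$, let*

$$E_j=\sum_{k\in\mathbb Z}w(z_k)\,e\{j\alpha(k-mu)+\tfrac12j\kappa(k-mu)^2\},\qquad\tau=2\pi j\kappa W^2,\qquad\zeta_l=\frac{l-j\alpha}{j\kappa W}.$$

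*Then*

$$|E_j|\ll W(1+\tau^2)^{-1/4}\sum_{l\in\mathbb Z}\exp\Big\{-\frac{\pi^2W^2(l-j\alpha)^2}{1+\tau^2}\Big\}.\tag{20}$$

*If $|\tau|\ge1$ and $\pm$ is the sign of $\kappa$, then*

$$E_j=(j|\kappa|)^{-1/2}\sum_{l\in\mathbb Z}e\Big\{-lmu-\frac{(l-j\alpha)^2}{2j\kappa}\pm\frac18\Big\}\Big\{w(\zeta_l)+O\big(|\tau|^{-1}e^{-\zeta_l^2/8}\big)\Big\}.\tag{21}$$

**Proof.** Poisson summation gives $E_j=W\sum_le(-lmu)\mathcal I_l$. With $b=2\pi W(j\alpha-l)=-\tau\zeta_l$, the Gaussian integral $\mathcal I_l$ is

$$\mathcal I_l=\int w(z)e^{ibz+i\tau z^2/2}dz=ib(1-i\tau)^{-3/2}\exp\Big\{-\frac{b^2}{2(1-i\tau)}\Big\}.$$

Taking absolute values and using $|t|e^{-t^2/2}\ll e^{-t^2/4}$ gives (20).

With $\omega=(1+i/\tau)^{-1}$, the same formula reads

$$\mathcal I_l=(1-i\tau)^{-1/2}e^{-i\tau\zeta_l^2/2}\,\omega\zeta_le^{-\omega\zeta_l^2/2}.$$

For $|\tau|\ge1$ we have $\operatorname{Re}\omega\ge1/2$, $\omega=1+O(1/|\tau|)$, and $(1-i\tau)^{-1/2}=|\tau|^{-1/2}e(\pm1/8)\{1+O(1/|\tau|)\}$. This gives (21). ∎

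**Lemma 4.** *For almost every $\Lambda$, the series (11) converges in conditional mean square. Its sum satisfies (12).*

**Proof.** The function $\Omega$ is bounded, has mean zero and is not identically zero. Given $\Lambda$, the terms of (11) are therefore independent and centered.

Two linearly independent points of $\Lambda$ have determinant at least one in absolute value. The open unit disc thus contains at most one primitive point with $x>0$. Let $\Xi'$ be the term of this point, or zero if there is none.

By (R5) and the substitution $y=xz$, the expected sum of the conditional variances of all other terms is

$$\frac6{\pi^2}\Big(\int_0^1\Omega^2\Big)\int_{\mathbb R}\int_{(1+z^2)^{-1/2}}^\infty x^{-2}w(z)^2\,dx\,dz<\infty.$$

This proves the convergence, and it shows that $P(|\Xi-\Xi'|>t)=O(t^{-2})$. By (R5) again,

$$P(|\Xi'|>t)=\frac3{\pi^2}\int_0^1\int_{\mathbb R}\min\Big\{\Big|\frac{w(z)\Omega(\gamma)}t\Big|^{4/3},\frac1{1+z^2}\Big\}\,dz\,d\gamma.$$

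Multiplying by $t^{4/3}$ and using monotone convergence gives (12) for $\Xi'$. The tail of $\Xi-\Xi'$ is of smaller order, so (12) also holds for $\Xi$. ∎

## References

[1] T. Bouezmarni, A. El Ghouch, A. Taamouti, Bernstein estimator for unbounded copula densities, Stat. Risk Model. 30 (2013) 343–360.

[2] T. Bouezmarni, J.V.K. Rombouts, A. Taamouti, Asymptotic properties of the Bernstein density copula estimator for α-mixing data, J. Multivariate Anal. 101 (2010) 1–10.

[3] D. Dolgopyat, B. Fayad, Deviations of ergodic sums for toral translations I. Convex bodies, Geom. Funct. Anal. 24 (2014) 85–115.

[4] C. Genest, J.G. Nešlehová, B. Rémillard, Asymptotic behavior of the empirical multilinear copula process under broad conditions, J. Multivariate Anal. 159 (2017) 82–110.

[5] S.W. Graham, G. Kolesnik, Van der Corput's Method of Exponential Sums, Cambridge University Press, Cambridge, 1991.

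[6] P. Hall, The influence of rounding errors on some nonparametric estimators of a density and its derivatives, SIAM J. Appl. Math. 42 (1982) 390–399.

[7] P. Janssen, J. Swanepoel, N. Veraverbeke, A note on the asymptotic behavior of the Bernstein estimator of the copula density, J. Multivariate Anal. 124 (2014) 480–487.

[8] D.G. Kendall, On the number of lattice points inside a random oval, Quart. J. Math. Oxford 19 (1948) 1–26.

[9] H. Kesten, Uniform distribution mod 1, Ann. of Math. 71 (1960) 445–471.

[10] I. Kojadinovic, Some copula inference procedures adapted to the presence of ties, Comput. Statist. Data Anal. 112 (2017) 24–41.

[11] I. Kojadinovic, J. Yan, Modeling multivariate distributions with continuous margins using the copula R package, J. Stat. Softw. 34 (9) (2010) 1–20.

[12] J. Marklof, The n-point correlations between values of a linear form, Ergodic Theory Dynam. Systems 20 (2000) 1127–1172.

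[13] H.L. Montgomery, R.C. Vaughan, Hilbert's inequality, J. London Math. Soc. (2) 8 (1974) 73–82.

[14] A. Sancetta, S. Satchell, The Bernstein copula and its applications to modeling and approximations of multivariate distributions, Econometric Theory 20 (2004) 535–562.

[15] C.L. Siegel, A mean value theorem in geometry of numbers, Ann. of Math. 46 (1945) 340–347.

[16] A. Strömbergsson, On the uniform equidistribution of long closed horocycles, Duke Math. J. 123 (2004) 507–547.

[17] J.D. Vaaler, Some extremal functions in Fourier analysis, Bull. Amer. Math. Soc. 12 (1985) 183–216.
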